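# Background Knowledge in Differential Privacy: Sensitivity Bounds for Three or More Exact Cuboids

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When some cuboids of a data cube are public, the noise in the other counts is calibrated to the *generic sensitivity*, the largest distance between two minimally different tables that agree on those cuboids. Its value is known for one or two exact cuboids. For every family of $k\ge3$ exact cuboids, none contained in another, we give a closed formula for its logarithm, up to a factor depending only on $k$. The upper bound holds for all cardinalities. The matching lower bound holds when every dimension has at least $3k+18$ values, however unequal the cardinalities are. Under the same condition, the formula also governs every counting query that the exact cuboids do not determine, and the worst-case error of the best private algorithm for that query.

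## 1. INTRODUCTION

Differential privacy [8] hides the difference between neighboring tables. When exact counts have been published, the ordinary neighbors of the true table may all contradict them. Kifer and Machanavajjhala [15] therefore proposed to protect *induced neighbors*, which agree with the published counts and differ minimally. The manuscript [2] computes the resulting sensitivity $S_{\mathcal Q}$ of the base cuboid when the background knowledge $\mathcal Q$ consists of two cuboids:
$$S_{\mathcal Q}=2\min\{\operatorname{size}(C_1-C_2),\ \operatorname{size}(C_2-C_1)\}.$$
It leaves the case of three or more cuboids open, apart from a few small tables.

We treat any number $k\ge 3$ of cuboids, none contained in another. List them from largest to smallest, and let $I_j=C_1\cap\dots\cap C_j$. If every dimension has at least $3k+18$ values, we prove that
$$\log S_{\mathcal Q}=\Theta_k\Big(r\,\log(2\rho)\prod_{j=4}^k\min\{\operatorname{size}(I_{j-1}-C_j),\ \operatorname{size}(C_j-I_{j-1})\}\Big),$$
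where $r=\operatorname{size}(C_3-I_2)$ and $\rho=\min\{\operatorname{size}(C_2-C_1),\ \operatorname{size}(C_2)/\operatorname{size}(C_3)\}$.

Thus the third cuboid makes the sensitivity at least exponential in $r$, and each further cuboid multiplies the exponent by an expression of the two-cuboid type. The bounds match with no logarithmic gap, for every overlap pattern and all ratios between the cardinalities. As in [2], the sensitivity is a worst case over all tables and all published values. In algebraic terms, the result gives the order of the logarithm of the largest Graver basis norm of every hierarchical model with at least three facets and that many levels per variable.

**Organization.** Section 2 fixes notation. Section 3 states the main theorem and proves the upper bound, and Section 4 proves the lower bound. Section 5 treats single counting queries, arbitrary algorithms, and tables with a given number of rows. Section 6 discusses related work, and Section 7 concludes.

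## 2. BACKGROUND AND NOTATIONS

### 2.1 Data Cubes

Let $\mathcal A$ be the set of dimensions, each with at least two values. For $B\subseteq\mathcal A$, a *$B$-cell* assigns a value to each dimension in $B$. There are $\operatorname{size}(B)=\prod_{A\in B}|A|$ such cells, with $\operatorname{size}(\emptyset)=1$. The $\mathcal A$-cells are the *base cells*, and a fact table is a vector of nonnegative integer counts indexed by them.

We identify a cuboid $C$ with its set of dimensions. The projection of a cell $a$ on $C$ is $a[C]$. For a real vector $z$ on the base cells, $z[C]$ is the vector on the $C$-cells obtained by summing over the other dimensions. We write $e_a$ for a unit vector. Logarithms have base 2.

Background knowledge is a family $\mathcal Q$ of exactly released cuboids. A cuboid contained in another can be discarded, so we take $\mathcal Q$ to be *reduced*: no member contains another. Let
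$$K(\mathcal Q)=\{z : z[C]=0\text{ for all }C\in\mathcal Q\}.$$

### 2.2 Induced Neighbors

Write $y\sqsubseteq z$ if $y(a)z(a)\ge0$ and $|y(a)|\le|z(a)|$ for all $a$. A nonzero integer vector $z\in K(\mathcal Q)$ is *primitive* if $0$ and $z$ are the only integer vectors $y\in K(\mathcal Q)$ with $y\sqsubseteq z$. The primitive vectors form the *Graver basis*.

**Definition 2.1.** *(Induced neighbors [15])* Tables $T,T'$ are *induced neighbors* if $T'-T$ is primitive. Given the published values of $\mathcal Q$, an algorithm $\mathcal M$ is *$\epsilon$-differentially private subject to $\mathcal Q$* if
$$\Pr[\mathcal M(T)\in O]\le \exp(\epsilon)\Pr[\mathcal M(T')\in O]$$
for all output sets $O$ and all induced neighbors with those values.

Primitivity says that no nonempty proper part of the insertions and deletions leading from $T$ to $T'$ preserves the exact cuboids. This is the notion used in [2, Lemma 4.2].

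**Definition 2.2.** *(Generic sensitivity)* The sensitivity of the base cuboid is $S_{\mathcal Q}=\max\|z\|_1$, and that of a linear query $f$ is $S_{\mathcal Q}(f)=\max|f\cdot z|$. Both maxima are over primitive $z$.

Laplace noise whose scale is the sensitivity divided by $\epsilon$ gives privacy subject to $\mathcal Q$ [8, 15].

### 2.3 Circuits

A *circuit* of a subspace is a nonzero vector of minimal support. Every vector of the subspace supported within a circuit is a multiple of it. The *imbalance* of a nonzero vector $z$ is the largest ratio $|z(q)/z(p)|$ over $p,q\in\operatorname{supp}z$ (see [10]). We use three standard facts; for the first two see [19, Chapter 4] and [10].

- **(F1)** A vector $z$ in the kernel of an integer matrix with $M$ columns is a sum of at most $M$ circuits $y\sqsubseteq z$. If $z$ is integral, it is also a sum of primitive vectors $y\sqsubseteq z$.
- **(F2)** A circuit scaled to coprime integers is primitive. If the matrix has $R$ rows and its subdeterminants are at most $\Delta\ge1$ in absolute value, this vector has at most $R+1$ nonzero entries, each at most $\Delta$ in absolute value.
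- **(F3)** If $X$ is contained in every cuboid of $\mathcal Q$, then $K(\mathcal Q)$ is a direct sum of identical spaces, one for each $X$-cell, or *slice*. Each circuit and each primitive vector lies in one slice and can be moved to any other.

By (F2), $S_{\mathcal Q}$ is at least the imbalance of any circuit of $K(\mathcal Q)$. A circuit remains a circuit when we add values to a dimension or permute its values.

**Example 2.1.** In a $2\times2\times3$ table whose three 1-dim cuboids are exact, consider
$$x_1(e_{111}-e_{001})+x_2(e_{102}-e_{012})+x_3(e_{003}-e_{103}).$$
The constraints read $x_1+x_2=x_3$ and $x_1=x_2$. Hence $(x_1,x_2,x_3)=(1,1,2)$ gives a circuit, and $S_{\mathcal Q}\ge8$. The value 6 reported for this table in [2] is therefore too small.

## 3. CALIBRATING NOISE IN TABLES

### 3.1 Estimating Generic Sensitivity

We start from the known case.

**Lemma 3.1** ([2, Lemma 4.2]). *If $\mathcal Q=\{C_1,C_2\}$ is reduced, then $S_{\mathcal Q}=2\min\{\operatorname{size}(C_1-C_2),\operatorname{size}(C_2-C_1)\}$.*

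**Definition 3.1.** Let $\mathcal Q=\{C_1,\dots,C_k\}$ be reduced, with $k\ge3$ and $\operatorname{size}(C_1)\ge\dots\ge\operatorname{size}(C_k)$. Ties are broken arbitrarily. Put $\mathcal Q_j=\{C_1,\dots,C_j\}$, $I_j=C_1\cap\dots\cap C_j$, and
$$m_j=\min\{\operatorname{size}(I_{j-1}-C_j),\ \operatorname{size}(C_j-I_{j-1})\}\qquad(2\le j\le k).$$
Define
$$r=\operatorname{size}(C_3-I_2),\qquad \rho=\min\Big\{m_2,\ \frac{\operatorname{size}(C_2)}{\operatorname{size}(C_3)}\Big\},\qquad \Phi(\mathcal Q)=r\,\log(2\rho)\prod_{j=4}^km_j .$$

**Theorem 3.2.** *For every $k\ge3$ there are constants $c_k,c_k'>0$ such that the following holds for every data cube and every reduced family $\mathcal Q$ of $k$ cuboids.*

*(i) $\log S_{\mathcal Q}\le c_k'\,\Phi(\mathcal Q)$.*

*(ii) If every dimension has at least $3k+18$ values, then $\log S_{\mathcal Q}\ge c_k\,\Phi(\mathcal Q)$.*

**Example 3.1.** For 1-dim cuboids with cardinalities $n_1\ge\dots\ge n_k$, we have $\Phi=n_3\log(2n_2/n_3)$. For $\mathcal Q=\{\{X,A\},\{X,B\},\{X,D\},\{E\}\}$ with $|A|\ge|B|\ge|D|$ and $|X||D|\ge|E|$, we have
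$$\Phi=\min\{|X|,|E|\}\cdot|D|\cdot\log(2|B|/|D|).$$

**Example 3.2.** Let all cardinalities equal $n\ge3k+18$, and write $r\,m_4\cdots m_k=n^g$. Then $\log S_{\mathcal Q}=\Theta_k(n^g)$ if $C_2$ and $C_3$ have equally many dimensions, and $\log S_{\mathcal Q}=\Theta_k(n^g\log n)$ otherwise.

**Example 3.3.** Part (ii) needs some condition on the cardinalities. Take a $2\times n\times n$ table whose three 2-dim cuboids are exact. The vectors of $K(\mathcal Q)$ are the pairs $(y,-y)$ with $y$ an $n\times n$ matrix whose row and column sums vanish. So $S_{\mathcal Q}=4n$, whereas $\Phi=2n$.

### 3.2 The Upper Bound

We impose the cuboids in two stages, following the iterated Graver basis argument of [18, 14].

**Lemma 3.3.** *Let $\mathcal Q'\subset\mathcal Q$, and let the columns of $W$ be the distinct vectors $(h[C])_{C\in\mathcal Q-\mathcal Q'}$ with $h$ primitive for $\mathcal Q'$. Suppose $W$ has at most $R$ rows and $M$ columns, and its subdeterminants are at most $\Delta\ge1$ in absolute value. Then $S_{\mathcal Q}\le S_{\mathcal Q'}\,M(R+1)\Delta$.*

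*Proof.* Let $z$ be primitive for $\mathcal Q$. Write it as a sum of vectors $h\sqsubseteq z$ that are primitive for $\mathcal Q'$, and let $x$ count how many summands give each column of $W$. Then $Wx=0$. No nonempty proper subsum lies in $K(\mathcal Q)$, so $x$ is minimal among the nonzero nonnegative integer solutions.

By (F1), $x=\sum_i\lambda_ig_i$ with at most $M$ terms, where $\lambda_i>0$ and the $g_i$ are nonnegative circuits of $\ker W$ with coprime integer entries. If some $\lambda_i\ge1$, minimality gives $x=g_i$. Otherwise all $\lambda_i<1$. In both cases (F2) gives $\|x\|_1\le M(R+1)\Delta$. Finally, $\|z\|_1\le S_{\mathcal Q'}\|x\|_1$. $\square$

*Proof of Theorem 3.2(i).* We use induction on $k$, starting from $\Phi(\mathcal Q_2):=\log(2m_2)=\log S_{\mathcal Q_2}$. Deleting the dimensions in $I_k$ changes neither $\Phi$ nor, by (F3), $S_{\mathcal Q}$. So assume $I_k=\emptyset$. With $N_i=\operatorname{size}(C_i)$,
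$$m_{i+1}=\frac{\min\{\operatorname{size}(I_i),N_{i+1}\}}{\operatorname{size}(I_{i+1})},\qquad r=\frac{N_3}{\operatorname{size}(I_3)},\qquad\rho=\frac{N_2}{\max\{\operatorname{size}(I_2),N_3\}}.\tag{1}$$

*Case 1: $\operatorname{size}(I_j)\ge N_{j+1}$ for some $2\le j<k$.* Take the largest such $j$. By (1), the product $m_{j+1}\cdots m_k$ telescopes to $N_{j+1}$. Hence $\Phi(\mathcal Q)=N_{j+1}\Phi(\mathcal Q_j)$; when $j=2$ this uses $r=m_3$ and $\rho=m_2$.

Apply Lemma 3.3 with $\mathcal Q'=\mathcal Q_j$ and $R=kN_{j+1}$. The columns of $W$ have $L^1$ norm at most $L=kS_{\mathcal Q_j}$, so we may take $M=(2L+1)^R$ and $\Delta=L^R$. Since $\Phi(\mathcal Q_j)\ge1$, induction gives
$$\log S_{\mathcal Q}=O(R\log L)=O_k\big(N_{j+1}\Phi(\mathcal Q_j)\big).$$

*Case 2: there is no such $j$.* Now (1) gives $\Phi(\mathcal Q)=N_3\log(2N_2/N_3)$. Apply Lemma 3.3 with $\mathcal Q'=\{C_1\}$, whose primitive vectors have the form $e_a-e_b$. The matrix $W$ has at most $kN_2$ rows and $N_2^{2k}$ columns. Its rows from $C_2$ form the incidence matrix of a directed graph, possibly with zero columns, which is totally unimodular.

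Consider a square submatrix with $u$ rows from $C_3,\dots,C_k$, where $1\le u\le kN_3$. It has at most $kN_2$ columns, so the $L^1$ norms of these $u$ rows sum to at most $2k^2N_2$. Expanding along these rows bounds the absolute value of the determinant by the product of their norms. This product is at most
$$(2k^2N_2/u)^u\le(2kN_2/N_3)^{kN_3},$$
because the left side increases with $u$ in this range. Therefore
$$\log S_{\mathcal Q}=O_k\big(\log N_2+N_3\log(2N_2/N_3)\big).$$
The term $\log N_2=\log N_3+\log(N_2/N_3)$ is at most $N_3\log(2N_2/N_3)$. $\square$

## 4. CONSTRUCTING DISTANT NEIGHBORS

To prove Theorem 3.2(ii) we build a circuit of large imbalance. We first encode an ill-conditioned linear system with $C_1,C_2,C_3$. Each later cuboid $C_j$ then joins about $m_j$ copies of the current circuit in series, so that their imbalances multiply.

### 4.1 Completion and Splicing

The first lemma lets us satisfy a new cuboid while retaining the equations at those of its cells that are already balanced.

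**Lemma 4.1.** *(Completion) Suppose that no member of $\mathcal Q'$ is contained in the cuboid $C$. Let $z\in K(\mathcal Q')$, and let $o$ be an $(\mathcal A-C)$-cell none of whose values occurs in $\operatorname{supp}z$. Put $\tilde z=z-z[C]\otimes e_o$. Then $\tilde z\in K(\mathcal Q'\cup\{C\})$ and $\|\tilde z\|_1\le2\|z\|_1$.*

*Moreover, let $y\in K(\mathcal Q'\cup\{C\})$ be supported in $\operatorname{supp}\tilde z$, and let $y'$ be its restriction to $\operatorname{supp}z$. Then $y'\in K(\mathcal Q')$, and $y'[C]$ vanishes wherever $z[C]$ does.*

*Proof.* The norm bound and $\tilde z[C]=0$ are immediate. For $C'\in\mathcal Q'$, the projection of $z[C]\otimes e_o$ on $C'$ is $z[C\cap C']\otimes e_{o[C'-C]}=0$.

Since $C'$ has a dimension outside $C$, the supports of the two terms of $\tilde z$ project to disjoint sets of $C'$-cells. Hence $y'[C']=0$. If $z[C]$ vanishes at a cell, no cell of the second term projects there, so at that cell $y'[C]=y[C]=0$. $\square$

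We say that $\tilde z\in K(\mathcal Q)$ *locks* a nonzero vector $z$ if $\tilde z$ agrees with $z$ on $\operatorname{supp}z$, and every vector of $K(\mathcal Q)$ supported in $\operatorname{supp}\tilde z$ agrees on $\operatorname{supp}z$ with a multiple of $z$. By (F1), some circuit supported in $\operatorname{supp}\tilde z$ then has imbalance at least that of $z$.

A *box* on $U\subseteq\mathcal A$ is a tensor product of a difference $e_x-e_{x'}$, $x\ne x'$, for each dimension in $U$ and a unit vector for each other dimension. If $U$ is contained in no member of $\mathcal Q$, the boxes on $U$ lie in $K(\mathcal Q)$.

These boxes span $K(\mathcal Q)$. Indeed, fix a base cell $o$, use in each dimension $A$ the basis consisting of $e_{o[A]}$ and the differences $e_x-e_{o[A]}$, and form the tensor basis. Projection on $C$ kills the basis boxes with $U\not\subseteq C$ and maps the others to linearly independent vectors.

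**Lemma 4.2.** *Let $\mathcal Q$ be reduced, with no dimension common to all its cuboids. For every base cell $p$ and every linear functional $\beta$ that is not identically zero on $K(\mathcal Q)$, there is a circuit $b$ of $K(\mathcal Q)$ with $b(p)=1$ and $\beta(b)\ne0$.*

*Proof.* We first show that two cells differing in a single dimension $A$ lie on a common circuit. Choose $C\in\mathcal Q$ with $A\notin C$. No member of $\mathcal Q$ contains $C\cup\{A\}$. Let $U$ be a minimal subset of $C\cup\{A\}$ with this property; then $A\in U$. For each $A'\in U$, some member contains $U-\{A'\}$ but not $A'$. So a vector of $K(\mathcal Q)$ supported in a box on $U$ takes opposite values at cells of the box that differ only in $A'$. The boxes on $U$ are therefore circuits, and one of them passes through the two given cells.

Now add a coordinate $*$, and let $V=\{(y,\beta(y)):y\in K(\mathcal Q)\}$. Being equal or lying on a common circuit of $V$ is an equivalence relation on the coordinates [17, Section 4.1]. Let $E$ be the class of $*$. Some circuit of $V$ is nonzero at $*$, and it must also be nonzero at a base cell. So $E$ contains a base cell.

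Circuits span $V$, so restriction to $E$ maps $V$ into itself, and hence maps $K(\mathcal Q)$ into itself. Thus each circuit of $K(\mathcal Q)$ is supported inside $E$ or outside it. By the first paragraph, $E$ contains every base cell.

Consequently some circuit $(b,\beta(b))$ of $V$ is nonzero at both $p$ and $*$. If $b$ were not a circuit of $K(\mathcal Q)$, it would be a sum of circuits of smaller support. One of them would have $\beta\neq0$, contradicting minimality in $V$. Rescale so that $b(p)=1$. $\square$

**Lemma 4.3.** *(Splicing) Let $z$ be a circuit of $K(\mathcal Q)$ and $p\in\operatorname{supp}z$. For each dimension $A$, let $F_A$ be a set of values not occurring in $\operatorname{supp}z$. If $b$ is a circuit supported in $\prod_A(\{p[A]\}\cup F_A)$ with $b(p)=1$, then $z-z(p)b$ is a circuit.*

*Proof.* The two supports meet only in $p$, and each has another cell because the entries of a circuit sum to zero. Let $y\in K(\mathcal Q)$ be supported in their union with $p$ removed. Let $\pi$ replace every value in $F_A$ by $p[A]$, adding the entries of cells that become equal. This map commutes with projections, so it preserves $K(\mathcal Q)$.

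The vector $\pi y$ is supported in $\operatorname{supp}z$, and $y-\pi y$ is supported in $\operatorname{supp}b$. Hence $y=\lambda z+\lambda'b$ for some scalars, and $y(p)=0$ gives $\lambda'=-\lambda z(p)$. $\square$

### 4.2 Three Exact Cuboids

For the rest of Section 4, assume the hypothesis of Theorem 3.2(ii). Merge dimensions that belong to exactly the same cuboids. This changes neither $K(\mathcal Q)$ nor $\Phi$, and it leaves at most $2^k$ dimensions.

In each dimension $A$, choose $P=3k+18$ disjoint *palettes* of $\lfloor|A|/P\rfloor$ values, and regard them as copies of the first palette. Let $\operatorname{size}'(B)$ count the $B$-cells with all values in the first palette. With $\theta=(2P)^{-2^k}$,
$$\theta\operatorname{size}(B)\le\operatorname{size}'(B)\le\operatorname{size}(B).\tag{2}$$

In this subsection we work in one $I_3$-slice, chosen from the first palette, and suppress the dimensions in $I_3$. Then $X=C_1\cap C_2$ is disjoint from $C_3$, and $\operatorname{size}(C_3)=r$.

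**Definition 4.1.** Let $H$ be a nonnegative integer matrix, and regard an entry equal to $h$ as $h$ separate *units*. A *placement* of $H$ assigns to each unit a base cell with values in the first 12 palettes, so that:

- **(P1)** two units have the same projection on $C_3$ exactly when they are in the same row;
- **(P2)** units in the same column have the same projection on $X$;
- **(P3)** distinct units have distinct projections on $C_1$ and distinct projections on $C_2$.

**Lemma 4.4.** *Suppose that $H$ has a placement, its column sums $h_v$ are positive, and its kernel is spanned by $\lambda\ne0$. Then there is a vector $Z$ in the first 24 palettes with $4h_v$ entries $\pm\lambda_v$ for each column $v$, and zeros elsewhere, such that $Z\in K(\mathcal Q_2)$ and its completion for $C_3$, made in palette 25, locks $Z$ in $K(\mathcal Q_3)$.*

*Proof.* Write a cell as $(\sigma,\xi,\eta,\omega)$, listing its values on $X$, $C_1-C_2$, $C_2-C_1$ and the remaining dimensions. A prime moves each value from palette $i$ to palette $i+12$. If the units of column $v$ are placed at $(\sigma,\xi_i,\eta_i,\omega_i)$, with $i$ taken modulo $h_v$, put
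$$y_v=\sum_i\Big(e_{(\sigma,\xi_i,\eta_i,\omega_i)}-e_{(\sigma,\xi_i',\eta_i,\omega_i')}+e_{(\sigma,\xi_i',\eta_i',\omega_i')}-e_{(\sigma,\xi_{i+1},\eta_i',\omega_i')}\Big).$$
View a base cell as an edge between its $C_1$-cell and its $C_2$-cell, as in [2]. By (P3), the $y_v$ are vertex-disjoint cycles with alternating signs. So the vectors of $K(\mathcal Q_2)$ supported on their union are exactly the combinations $\sum_v\lambda'_vy_v$.

The last three cells of each summand have a primed value in $C_3$. If $C_3\not\subseteq C_1\cup C_2$, this comes from $\omega_i'$. Otherwise $C_3$ meets both $C_1-C_2$ and $C_2-C_1$, because $\mathcal Q$ is reduced. By (P1), the projection of $\sum_v\lambda_v'y_v$ at the $C_3$-cell of a row therefore equals the corresponding entry of $H\lambda'$.

Take $Z=\sum_v\lambda_vy_v$. Then $Z[C_3]$ vanishes at all these cells. By Lemma 4.1, a vector of $K(\mathcal Q_3)$ supported in the completion restricts on $\operatorname{supp}Z$ to some $\sum_v\lambda_v'y_v$ with $H\lambda'=0$. This is a multiple of $Z$. $\square$

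We apply the lemma to chains of one matrix. Let $G$ be an invertible nonnegative integer matrix with $\gamma=(G^{-1})_{11}\ne0$. Let $H(G,n)$ be the matrix of the system
$$Gx^s+x^{s-1}_1e_1=0\qquad(s=1,\dots,n),\tag{3}$$
with rows in their natural order. The unknowns are a scalar $x^0_1$ and vectors $x^1,\dots,x^n$. The kernel is one-dimensional, and $x_1^s=-\gamma x_1^{s-1}$. So its generator has imbalance at least $\max\{|\gamma|,|\gamma|^{-1}\}^n$.

Let $G_0$ be the $3\times3$ matrix with zeros on the diagonal and ones elsewhere. The first column of its inverse is $(-\frac12,\frac12,\frac12)$.

**Lemma 4.5.** *The matrix $H(G_0,n)$ has a placement for $1\le n\le\lceil\theta r/3\rceil$.*

*Proof.* Consider base cells with all values in the first palette. By (2), each shares a projection on $C_1$, $C_2$ or $C_3$ with at most a fraction $3/(\theta r)$ of them. So we can greedily choose cells $p_1,\dots,p_n$ whose projections on each of the three cuboids are distinct. Order them so that cells with the same projection on $X$ are consecutive, and put $p_0=p_1$.

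Give the $j$-th row of each block of (3) the label $j$. Give the column of $x_i^s$ the label $i$, with one exception: the column of $x_1^s$ gets label 4 if $s<n$ and $p_s[X]\ne p_{s+1}[X]$. The units in one row then have distinct column labels, and the units in one column have distinct row labels.

Consider a unit with column label $i$ in block $s$ and row label $j$ in block $s'$. Start with the values of $p_s$ on $X$ and those of $p_{s'}$ elsewhere. Move them to palette $j$ on $C_3$, to palette $i$ on $X$, and to palette $3(i-1)+j$ on the other dimensions. Then (P1) and (P2) hold.

The projection on $C_1$ reveals $i$, since $C_1\not\subseteq C_3$, and it reveals $j$, since $C_1\not\subseteq X$. If $i\ne4$, the starting cell was $p_{s'}$, so the projection reveals $s'$ and hence the row. If $i=4$, then $p_s$ is the last chosen cell with its projection on $X$, so the projection reveals $s$ and hence the column. In either case it determines the unit. The same argument applies to $C_2$, which proves (P3). $\square$

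To gain the factor $\log(2\rho)$ we use the following result.

**Theorem 4.6** (Alon and Vũ [1]). *The largest absolute value of an entry in the inverse of an invertible $\ell\times\ell$ matrix with entries in $\{0,1\}$ is $\ell^{(1/2+o(1))\ell}$.*

**Lemma 4.7.** *$K(\mathcal Q_3)$ has a circuit in the first 25 palettes whose imbalance $\Gamma\geq 2$ satisfies $\log\Gamma=\Omega_k(r\log(2\rho))$.*

*Proof.* Lemmas 4.4 and 4.5 give $\log\Gamma\ge\lceil\theta r/3\rceil$. So we may assume that $\rho$ exceeds a sufficiently large constant depending on $k$. Put $\ell=\lfloor\rho^{1/4}\rfloor$, $w=\ell+1$ and $r'=\operatorname{size}'(C_3)$. We choose $H=H(G,n)$ in one of two ways.

(a) If $\rho\le r^2$, then $r$ is large and $\ell\le\sqrt r\le\theta r\le r'$. By Theorem 4.6, after permuting rows and columns, there is an $\ell\times\ell$ zero-one matrix $G$ with $|\gamma|\ge\ell^{\ell/3}$. Take $n=\lfloor r'/\ell\rfloor\ge r'/(2\ell)$.

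(b) If $\rho>r^2$, take the $1\times1$ matrix $G=(\ell)$ and $n=r'$.

In both cases the generator of $\ker H$ has imbalance at least $\ell^{\theta r/6}$. The matrix $H$ has at most $r'$ rows, each row has at most $w$ units, and the units of a column lie within $w$ consecutive rows. By Lemma 4.4, it remains to place $H$.

Put $t=\operatorname{size}'(X)$, and for $i=1,2$ put $\alpha_i=\operatorname{size}'(C_i\cap C_3)$ and $a_i=\operatorname{size}'(C_i-X-C_3)$. We have $\operatorname{size}(C_i-X)\ge\rho$ and $\operatorname{size}(C_i)\ge\rho r$. So (2) gives
$$a_i\alpha_i\ge\theta\rho,\qquad t\,a_i\alpha_i\ge\theta\rho\,r'.\tag{4}$$

*Rows.* Number the values on $C_1\cap C_3$, on $C_2\cap C_3$ and on the rest of $C_3$ from zero, using the first palette. Let $L=\operatorname{lcm}(\alpha_1,\alpha_2)$. Assign to row $\nu=0,1,\dots$ the $C_3$-cell
$$\big(\nu\bmod\alpha_1,\ \ (\nu+\lfloor\nu/L\rfloor)\bmod\alpha_2,\ \ \lfloor\nu/(\alpha_1\alpha_2)\rfloor\big).$$
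This map is injective. The third coordinate confines $\lfloor\nu/L\rfloor$ to $\gcd(\alpha_1,\alpha_2)$ consecutive integers, and the difference of the first two coordinates determines it modulo this gcd. The first two coordinates then determine $\nu\bmod L$.

For $i=1,2$, call the $i$-th coordinate the *$i$-type* of the row and of its units. We claim that a column has at most $\lceil a_i/2\rceil$ units of any one $i$-type.

In case (a), over $w$ consecutive rows the integers $\nu+\lfloor\nu/L\rfloor$ are distinct and lie in an interval of fewer than $2w$ integers, as do the integers $\nu$. So an $i$-type occurs at most $\lceil2w/\alpha_i\rceil$ times, and the claim follows from $a_i\alpha_i\ge\theta\rho\ge4w$. In case (b), a column has at most $w$ units, and $a_i\ge\theta\rho/r\ge\theta\sqrt\rho\ge2w$.

*Columns.* We assign $X$-cells to the columns one at a time, so that no $X$-cell receives more than $a_i$ units of any one $i$-type. In the whole matrix there are at most $wr'/\alpha_i$ units of a given $i$-type. By (4), the number of $X$-cells that already hold more than $a_i/2$ of them is at most
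$$\frac{2wr'}{a_i\alpha_i}\le\frac{2wt}{\theta\rho}.$$
The current column involves at most $w$ types for each $i$. These exclude at most $4w^2t/(\theta\rho)<t$ of the $X$-cells. By the claim, any remaining $X$-cell has room for the column.

Finally, for $i=1,2$, give distinct values on $C_i-X-C_3$ to the units that share an $X$-cell and an $i$-type. Use fixed values on dimensions outside the three cuboids. This satisfies (P1)–(P3). $\square$

### 4.3 Adding Exact Cuboids

**Lemma 4.8.** *Let $4\le j\le k$ and $u+3\le P$. If $K(\mathcal Q_{j-1})$ has a circuit of imbalance $\Gamma>1$ in the first $u$ palettes, then $K(\mathcal Q_j)$ has a circuit of imbalance at least $\Gamma^{\theta m_j}$ in the first $u+3$ palettes.*

*Proof.* Write $I=I_{j-1}$, $B=\mathcal A-I$ and $D=C_j-I$. Let
$$m=\min\{\operatorname{size}'(I-C_j),\operatorname{size}'(D)\}\ge\theta m_j.$$
By (F3), we may regard the given circuit $z$ as a vector on the $B$-cells, for the reduced family $\{C_i-I:i<j\}$. This family has no common dimension. Choose cells $p,q$ with $|z(q)/z(p)|=\Gamma$.

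Since $\mathcal Q$ is reduced, $D$ is contained in no member of this family. In the table $\{0,1\}^B$, let $\beta(y)$ be the entry of $y[D]$ at the all-ones cell. A box on $D$ lies in the kernel and has $\beta\ne0$. By Lemma 4.2, there is a circuit $b$ with entry 1 at the all-zeros cell and $\beta(b)\ne0$. For $B$-cells $a,\tau$ that differ in every dimension, let $b_{a,\tau}$ be the copy of $b$ obtained by renaming $0$ as $a[A]$ and $1$ as $\tau[A]$ in each dimension $A$.

Choose $B$-cells $\tau_0,\dots,\tau_m$ with distinct projections on $D$, using palette $u+1$ for even indices and palette $u+2$ for odd indices. This is possible because $\lceil(m+1)/2\rceil\le\operatorname{size}'(D)$. Two applications of Lemma 4.3 show that
$$y_s=z-z(p)\,b_{p,\tau_{s-1}}-z(q)\,b_{q,\tau_s}\qquad(1\le s\le m)$$
is a circuit. Among the cells $\tau_i[D]$, the vector $y_s[D]$ has entry $-z(p)\beta(b)$ at $i=s-1$, entry $-z(q)\beta(b)$ at $i=s$, and zero at the others. This is because every other $D$-cell reached by $y_s$ has a value in the first $u$ palettes.

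Choose $m$ distinct $I$-cells in the first palette that agree on $I\cap C_j$, and put $y_s$ in the $s$-th of these slices. Let
$$Z=\sum_{s=1}^m\lambda_sy_s,\qquad\lambda_s=\big(-z(q)/z(p)\big)^{s-1}.$$
By (F3), the vectors of $K(\mathcal Q_{j-1})$ supported in $\operatorname{supp}Z$ are the combinations $\sum_s\lambda_s'y_s$. For $1\le s<m$, the projection of such a combination at the $C_j$-cell given by $\tau_s[D]$ and the common values on $I\cap C_j$ is
$$-\beta(b)\big(\lambda_s'z(q)+\lambda_{s+1}'z(p)\big).$$
These $m-1$ quantities vanish exactly when $\lambda'$ is a multiple of $\lambda$. By Lemma 4.1, the completion of $Z$ for $C_j$, made in palette $u+3$, locks $Z$ in $K(\mathcal Q_j)$.

Let $\delta$ be a nonzero entry of $b$ at a cell other than the all-zeros cell. Then $Z$ has the entries $-\lambda_1z(p)\delta$ and $-\lambda_mz(q)\delta$, so its imbalance is at least $\Gamma^m$. $\square$

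*Proof of Theorem 3.2(ii).* Start with Lemma 4.7 and apply Lemma 4.8 for $j=4,\dots,k$. The resulting circuit of $K(\mathcal Q)$ lies in the first $25+3(k-3)=P-2$ palettes, and its imbalance $\Gamma$ satisfies
$$\log\Gamma=\Omega_k\big(r\log(2\rho)\,m_4\cdots m_k\big).$$
By (F2), $S_{\mathcal Q}\ge\Gamma$. $\square$

## 5. COUNTING QUERIES AND NOISE

One might hope to avoid this sensitivity by asking a coarser question, or by using an algorithm other than the Laplacian mechanism. Neither changes the order of the exponent.

A *counting query* is a zero-one vector $f$ on the base cells. Any cell of any cuboid is an example. It is *determined* by $\mathcal Q$ if it is orthogonal to $K(\mathcal Q)$, in which case it can be computed from the exact cuboids.

**Theorem 5.1.** *Let $\mathcal Q$ be a reduced family of $k\ge3$ cuboids, and let every dimension have at least $3k+18$ values. Let $f$ be a counting query not determined by $\mathcal Q$.*

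*(i) $\log(2S_{\mathcal Q}(f))=\Theta_k(\Phi(\mathcal Q))$.*

*(ii) For $0<\epsilon\le1$, there are published values of $\mathcal Q$ with the following property. Every algorithm for $f$ that is $\epsilon$-differentially private subject to $\mathcal Q$ has, on some table with those values, error at least $S_{\mathcal Q}(f)/(4\epsilon)$ with probability at least $1/4$.*

*Proof.* (i) The upper bound follows from $S_{\mathcal Q}(f)\le S_{\mathcal Q}$. Primitive vectors span $K(\mathcal Q)$, so $S_{\mathcal Q}(f)\ge1$.

Merge dimensions as in Section 4.2, and work in an $I_k$-slice on which $f$ is not orthogonal to the kernel. Some box in this kernel is not orthogonal to $f$. For each dimension $A\notin I_k$, let $F_A$ be a set of two values containing those used by the box.

The circuit $z$ built in Section 4 omits at least two values of each dimension. Move it to our slice, and permute values so that it avoids every $F_A$. Scale it so that $z(p)=1$ and $|z(q)|=\Gamma$.

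Apply Lemma 4.2 in the table $\prod_{A\notin I_k}(\{q[A]\}\cup F_A)$. It gives a circuit $b$ with $b(q)=1$ and $f\cdot b\ne0$. This table has at most $3^{2^k}$ cells. By (F2), the entries of $b$ have a common denominator at most a constant $D_k$, so $|f\cdot b|\ge1/D_k$.

By Lemma 4.3, $z'=z-z(q)b$ is a circuit, and $|f\cdot z-f\cdot z'|\ge\Gamma/D_k$. Both $z$ and $z'$ have entry 1 at $p$, so making either one primitive multiplies it by a nonzero integer. Hence
$$2S_{\mathcal Q}(f)\ge\max\{2,\Gamma/D_k\}.$$
Since $\log\Gamma=\Omega_k(\Phi(\mathcal Q))$, this proves (i).

(ii) We use a two-point form of the packing argument [12]. Let $z=z^+-z^-$ be primitive with $|f\cdot z|=S_{\mathcal Q}(f)$, where $z^\pm$ are its positive and negative parts. Put $h=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$ and $T_i=iz^++(h-i)z^-$ for $0\le i\le h$. Consecutive tables are induced neighbors.

Let $O$ be the set of outputs at distance less than $hS_{\mathcal Q}(f)/2$ from $f\cdot T_0$. If $O$ has probability at most $3/4$ on $T_0$, the claim holds on $T_0$. Otherwise $O$ has probability greater than $\frac34\exp(-1)>\frac14$ on $T_h$, where every output in $O$ has error at least $hS_{\mathcal Q}(f)/2$. $\square$

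These neighbors can have very many rows. With the number of rows fixed at $N$, no count can change by more than $N$. This trivial bound is already tight up to a constant when $r$ is a large enough multiple of $\log N$.

**Theorem 5.2.** *Let $\mathcal Q$ be a reduced family of $k\ge3$ cuboids, and let every dimension have at least $3k+18$ values. Let $\theta=\theta(k)$ be as in (2), and suppose that $12\cdot2^k\le N\le2^{\theta r/3}$. Then for every base cell there are induced neighbors with $N$ rows each whose counts in that cell differ by more than $N/(12\cdot2^k)$.*

*Proof.* Let $n\ge1$ be the largest integer with $6\cdot2^{n+k}\le N$. Then $n\le\theta r/3$, so $H(G_0,n)$ has a placement. Its kernel is generated by the integer vector with $x_1^0=2^n$ and $|x_i^s|=2^{n-s}$, and its column sums are at most 3. Lemma 4.4 gives an integer vector $Z$ with $\|Z\|_1\le48\cdot2^n$ that has entries of absolute value $1$ and $2^n$.

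Complete $Z$ successively for $C_3,\dots,C_k$, using a new palette each time. By Lemmas 4.1 and 4.4, the resulting integer vector $\tilde Z\in K(\mathcal Q)$ locks $Z$ and has norm at most $12\cdot2^{n+k}$.

By (F1), some primitive $g\sqsubseteq\tilde Z$ is nonzero on $\operatorname{supp}Z$. There it is an integer multiple of $Z$, since $Z$ has an entry $\pm1$. So $g$ has an entry of absolute value at least $2^n>N/(12\cdot2^k)$.

The tables $g^+$ and $g^-$ have the same number of rows, which is at most $6\cdot2^{n+k}\le N$. Add the same rows to both to reach $N$, and permute values to move the large entry to the prescribed cell. $\square$

## 6. RELATED WORK

**Privacy with exact counts.** Induced neighbors, and the sensitivity for row and column sums, are due to Kifer and Machanavajjhala [15]. The extension to two arbitrary cuboids and the question studied here come from [2]. Blowfish privacy [13] and work on invariant statistics [3, 6] give other definitions of privacy under exact releases. Our results concern Definition 2.1.

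**Upper bounds for Graver bases.** Santos and Sturmfels [18] and Hoşten and Sullivant [14] showed that Graver bases have bounded complexity when a single cardinality grows. Lemma 3.3 combines their argument with the usual circuit bound [19]. Eisenbrand, Hunkenschröder and Klein [9] bound Graver norms by $(2R+1)^R$ for a zero-one matrix with $R$ rows; applied directly, this is governed by the largest cuboid. They also give refinements for block-structured matrices, and Case 1 of Section 3.2 is an estimate of that kind. What we add is the ordering of the cuboids that leads to $\Phi$, the estimate in Case 2, and the proof that the resulting exponent has the right order.

**Lower bounds.** The closest results we know concern particular families. De Loera and Onn [7] proved universality for 3-dim tables with all 2-dim cuboids fixed, and the idea of encoding a linear system in a table comes from their work. For such tables of format $t\times u\times v$, with $t\le u$ and $v$ unrestricted, Berstein and Onn [5] ($t=3$) and Kudo and Takemura [16] ($t\ge4$) built relations whose coefficients grow multiplicatively. These give $\log S_{\mathcal Q}=\Omega(u\log t)$, while $\Phi=tu\log(2t)$ for $v\ge tu$. Franks and Reichenbach [11] prove related exponential ill-conditioning for arrays with three or more 1-dim marginals.

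Bernstein and O'Neill [4] classify the hierarchical models whose primitive vectors have all entries in $\{0,\pm1\}$. Their classification shows how delicate very small cardinalities are.

## 7. CONCLUSIONS

For any reduced family of $k\ge3$ exact cuboids over dimensions with at least $3k+18$ values, $\Phi(\mathcal Q)$ gives the order of the logarithm of the generic sensitivity. The same exponent applies to each undetermined counting query, and in the worst case no private algorithm avoids it.

We have not optimized the dependence of the constants on $k$, and we do not obtain the exact value of $S_{\mathcal Q}$. Matching bounds for cubes with smaller cardinalities remain open, as do bounds for one specified set of published values.

## 8. REFERENCES

[1] N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates and indecomposable hypergraphs. *J. Combin. Theory Ser. A*, 79:133–160, 1997.

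[2] *Background Knowledge in Differential Privacy: Exact Cuboids in a Noisy Data Cube.* Manuscript.

[3] J. Bailie, R. Gong, and X.-L. Meng. A refreshment stirred, not shaken: Invariant-preserving deployments of differential privacy for the U.S. Decennial Census. arXiv:2501.08449, 2025.

[4] D. I. Bernstein and C. O'Neill. Unimodular hierarchical models and their Graver bases. arXiv:1704.09018, 2017.

[5] Y. Berstein and S. Onn. The Graver complexity of integer programming. *Ann. Comb.*, 13(3):289–296, 2009.

[6] Y. H. Cho and J. Awan. Formal privacy guarantees with invariant statistics. arXiv:2410.17468, 2024.

[7] J. A. De Loera and S. Onn. Markov bases of three-way tables are arbitrarily complicated. *J. Symbolic Comput.*, 41:173–181, 2006.

[8] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, pages 265–284, 2006.

[9] F. Eisenbrand, C. Hunkenschröder, and K.-M. Klein. Faster algorithms for integer programs with block structure. In *ICALP*, 2018.

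[10] F. Ekbatani, B. Natura, and L. A. Végh. Circuit imbalance measures and linear programming. arXiv:2108.03616, 2021.

[11] C. Franks and P. Reichenbach. Barriers for recent methods in geodesic optimization. arXiv:2102.06652, 2021.

[12] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[13] X. He, A. Machanavajjhala, and B. Ding. Blowfish privacy: Tuning privacy-utility trade-offs using policies. In *SIGMOD*, 2014.

[14] S. Hoşten and S. Sullivant. A finiteness theorem for Markov bases of hierarchical models. *J. Combin. Theory Ser. A*, 114(2):311–321, 2007.

[15] D. Kifer and A. Machanavajjhala. No free lunch in data privacy. In *SIGMOD*, pages 193–204, 2011.

[16] T. Kudo and A. Takemura. A lower bound for the Graver complexity of the incidence matrix of a complete bipartite graph. *J. Comb.*, 3:695–708, 2012.

[17] J. Oxley. *Matroid Theory.* Oxford University Press, second edition, 2011.

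[18] F. Santos and B. Sturmfels. Higher Lawrence configurations. *J. Combin. Theory Ser. A*, 103(1):151–164, 2003.

[19] B. Sturmfels. *Gröbner Bases and Convex Polytopes.* American Mathematical Society, 1996.
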